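\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\rms}[1]{\lVert #1\rVert_T}

\title{A Small-Gain Proof of Convergence for\\
Federated Multi-Sequence Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-sequence stochastic approximation gives a common description of bilevel
and compositional optimization. For its federated version, Tarzanagh, Li, Sharma
and Oymak proposed the algorithm FedMSA, with a convergence rate that improves
as the clients become more alike. Their analysis uses five lemmas and a Lyapunov
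function with level-by-level conditions on the step sizes. We derive the same
rate from two linear inequalities between root-mean-square norms: (i) the update
directions control the estimation errors, and (ii) the estimation errors control
the directions and the residuals. Substituting one into the other finishes the
proof. The argument is self-contained, uses one step size for all inner
sequences, and does not differentiate the fixed-point maps. The printed
statement of the theorem differs in several places from what its original proof
uses. We list these differences and give counterexamples to the literal reading.
\end{abstract}

\section{Introduction}
Stochastic approximation \cite{robbins} solves an equation from noisy evaluations
of its left-hand side. Bilevel and multi-level compositional problems lead to a
chain of such equations, with one sequence of iterates for each unknown. This
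setting is called multi-sequence stochastic approximation (MSA) \cite{shen}. When
the data are held by $M$ clients, the task is to find $x=z^0$ and
$Z=(z^1,\dots,z^N)$ satisfying
\begin{equation}\tag{Fed-MSA}\label{eq:problem}
\begin{aligned}
P(x,Z)&:=\frac1M\sum_{m=1}^M P^m(x,Z)=0,\\
S^n(z^{n-1},z^n)&:=\frac1M\sum_{m=1}^M S^{m,n}(z^{n-1},z^n)=0,\qquad n=1,\dots,N.
\end{aligned}
\end{equation}
The FedMSA algorithm of \cite{fedmsa} runs $R$ rounds of $K$ local steps. The main
theorem of that paper bounds the expected squared residual of the output by a
multiple of
\begin{equation}\label{eq:rate}
\frac{\tau}{R}+\frac1{\sqrt K R}+\frac{\sigma^2}{MKR}
+\Big(\frac{\sigma}{MKR}\Big)^{2/3},
\end{equation}
where $\sigma$ measures noise and $\tau$ measures heterogeneity.

\paragraph{Challenge of Coupled Errors in \eqref{eq:problem}.}
Each inner variable follows a moving root, the outer direction depends on every
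inner variable, and all directions are estimated with bias. The proof in
\cite{fedmsa} compares the outer direction with the value of $P$ at the
\emph{exact} inner roots. Tracking errors therefore enter the variance recursions
of both the server and the client, and must be balanced against the other terms
of a Lyapunov function. We compare every direction with the mapping at the
\emph{current} iterate. The variance calculation then does not involve the roots,
and the tracking calculation does not involve clients or rounds.

\paragraph{Contributions:}
\begin{itemize}[leftmargin=5mm,itemsep=1pt]
\item \textbf{A Two-Lemma Proof (Appendix~\ref{app:proof}).} We obtain
\eqref{eq:rate} for every $N$ from two inequalities and one cancellation.
Table~\ref{tab} compares the argument with the original, which is the only
earlier proof we know.
\item \textbf{A Bound for All Parameters (Sec.~\ref{sec:conv}).} The proof allows
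any momentum and batch sizes. It covers the momentum chosen in the proof in
\cite{fedmsa} and, with suitable batches, the different one printed in its theorem.
\item \textbf{Counterexamples (Appendix~\ref{app:examples}).} We show why the printed
hypotheses need amendment. The proof of the theorem does not use these examples.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
 & \textbf{Proof in \cite{fedmsa}} & \textbf{This proof}\\
\midrule
Auxiliary lemmas & five & two\\
Joint Lyapunov function & yes & no\\
Outer and inner estimators & treated separately & one calculation\\
Tracking errors in variance recursions & yes & no\\
Step-size conditions & coupled level by level & two inequalities\\
Smooth fixed-point maps & assumed & not assumed\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of the rate \eqref{eq:rate}.}\label{tab}
\end{table}

\section{Our Setting and the Algorithm}
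We write $[N]=\{1,\dots,N\}$ and use Euclidean norms. Stack the variables as
$u=(x,Z)$, and set
\[
F_m=(P^m,S^{m,1},\dots,S^{m,N}),\qquad F=\frac1M\sum_{m=1}^MF_m .
\]
A superscript $n\in\{0,\dots,N\}$ on a stacked object selects a block, so that
$F^0=P$ and $F^n=S^n$ for $n\ge1$. Client $m$ has an oracle $G_m(u;\xi)$ with mean
$F_m(u)$. Here $\xi$ collects the samples for all blocks, and different draws of
$\xi$ are independent.

\subsection{FedMSA with a Single Time Index}
Fix a starting point $u_0$, step sizes $\alpha,\beta>0$, a momentum
$\rho\in(0,1]$, and batch sizes $B_0,B$. Number the local steps consecutively by
$t=0,\dots,T-1$. Each step is
\begin{equation}\label{eq:step}
x_{t+1}=x_t-\alpha g_t^0,\qquad z^n_{t+1}=z^n_t-\beta g_t^n\quad(n\in[N]).
\end{equation}
Round $r\in\{0,\dots,R-1\}$ consists of the steps $t_r\le t<t_{r+1}$.

\textbf{Server directions.} The direction $g_0$ is the average of $G_m(u_0;\xi)$
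over $B_0$ samples from each client. Each later round opens with $B$ fresh samples
per client and the momentum update
\begin{equation}\label{eq:server}
g_{t_r}=(1-\rho)g_{t_{r-1}}+\frac1{MB}\sum_{m=1}^M\sum_{i=1}^B
\big[G_m(u_{t_r};\xi_{r,m,i})-(1-\rho)G_m(u_{t_{r-1}};\xi_{r,m,i})\big].
\end{equation}

\textbf{Local directions.} A uniformly chosen client $m_r$ performs the steps of
round $r$, using fresh samples $\xi_t$ and
\begin{equation}\label{eq:local}
g_t=g_{t-1}+G_{m_r}(u_t;\xi_t)-G_{m_r}(u_{t-1};\xi_t),\qquad t_r<t<t_{r+1}.
\end{equation}

\textbf{Output.} The output $(\tilde x,\tilde Z)$ is $u_t$ at a uniform time
$t\in\{0,\dots,T-1\}$. Every round after the first has $K$ steps. In
\cite[Algorithm~1]{fedmsa} the first round has one step, although the output rule
treats it as having $K$. We allow either convention, with $R\ge2$ for the former.
In both cases $T\ge KR/2$.

Unequal inner step sizes $\beta_n=c_n\beta$, with fixed $c_n>0$, reduce to
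\eqref{eq:step} on multiplying block $n$ of the oracles by $c_n$.

\section{Convergence Analysis}\label{sec:conv}
The following conditions are imposed for all clients and all arguments.

\begin{assumption}\label{as:maps}
There are constants $L\ge1$, $\ell_n,L_n\le L$ and $\lambda_n>0$, for $n\in[N]$,
such that:
\begin{enumerate}[label=\textnormal{\textbf{A\arabic*.}},itemsep=1pt]
\item $S^n(z^{n-1},\cdot)$ has a unique root $z^{n,*}(z^{n-1})$.
\item The map $z^{n,*}$ is $\ell_n$-Lipschitz.
\item $S^n$ is $L_n$-Lipschitz in $z^n$, and $P$ is $L$-Lipschitz in $Z$. Put
$\bar z^0=x$ and $\bar z^n=z^{n,*}(\bar z^{n-1})$. The map
$P(x):=P(x,\bar z^1,\dots,\bar z^N)$ is $L$-Lipschitz, and it is the gradient of a
function $f$ that is bounded below.
\item $\E\|G_m^n(u;\xi)-G_m^n(u';\xi)\|^2\le L^2\|u-u'\|^2$ for $0\le n\le N$.
\item $\langle z^n-z^{n,*}(z^{n-1}),\,S^n(z^{n-1},z^n)\rangle
\ge\lambda_n\|z^n-z^{n,*}(z^{n-1})\|^2$.
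\end{enumerate}
\end{assumption}

\begin{assumption}[Variance]\label{as:var}
$\E\|G_m^n(u;\xi)-F_m^n(u)\|^2\le\sigma^2$ for $0\le n\le N$.
\end{assumption}

\begin{assumption}[Heterogeneity]\label{as:het}
$F_m^n-F^n$ is $\tau$-Lipschitz for $0\le n\le N$.
\end{assumption}

Assumption~\ref{as:het} follows from the Jacobian bound in \cite{fedmsa} by the
mean value inequality. The remaining problem constants are
$\lambda=\min\{1,\lambda_1,\dots,\lambda_N\}$,
\[
\Gamma=\max\Big\{1,\ \max_{1\le i\le j\le N}\prod_{n=i}^j\frac{\ell_nL_n}{\lambda_n}\Big\},
\qquad
\Delta=f(x_0)-\inf f+\sum_{n=1}^N\|z_0^n-z^{n,*}(z_0^{n-1})\|^2 .
\]
The symbol $\lesssim$ hides a universal polynomial in $N$, $L$, $1/\lambda$ and
$\Gamma$. The momentum and batch sizes enter through
\[
H=\tau K+\sqrt K+\frac K{\sqrt{\rho MB}},\qquad
\nu^2=\frac{\sigma^2}M\Big(\frac\rho B+\frac1{\rho RB_0}\Big).
\]

\begin{theorem}\label{thm}
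Under Assumptions~\ref{as:maps}--\ref{as:het} there is a constant $C$, with
$1\le C\lesssim1$, such that whenever $\beta\le1/(CH)$ and $\alpha\le\beta/C$,
\begin{equation}\label{eq:general}
\Err:=\E\|P(\tilde x)\|^2+\sum_{n=1}^N\E\|\tilde z^n-z^{n,*}(\tilde z^{n-1})\|^2
\lesssim\frac\Delta{\alpha KR}+\nu^2 .
\end{equation}
In particular, take $\beta=1/(CH)$ and $\alpha=\beta/C$, both of which are
$O(1/(\tau K))$, and make either of the following choices:
\begin{enumerate}[label=\textnormal{(\alph*)},itemsep=1pt]
\item $B=K$, $B_0=BR$ and $\rho=\min\{1,\max\{1/R,\rho_*\}\}$, where
$\rho_*=(MK/(\sigma^4R^2))^{1/3}\in(0,\infty]$;
\item $B=K\lceil R/M\rceil$, $B_0=BR$ and $\rho=\Theta(1/R)$.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
\Err\lesssim(1+\Delta)\bigg(\frac\tau R+\frac1{\sqrt KR}+\frac{\sigma^2}{MKR}
+\Big(\frac\sigma{MKR}\Big)^{2/3}\bigg).
\end{equation}
In case \textnormal{(b)} the hidden factor also depends on the constants in $\Theta$.
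\end{theorem}

Choice (a) draws at most $3MKR$ samples. Fix the problem, with $\tau,\sigma>0$, and
let $\epsilon\to0$. Taking $R$ of order $\tau/\epsilon$ and $K$ of order
$\sigma/(M\tau\sqrt\epsilon)$ gives $\Err\le\epsilon$ with $O(\tau\epsilon^{-1})$
rounds and $O(\epsilon^{-1.5})$ samples. These are the complexities announced in
\cite{fedmsa}.

\medskip
\noindent\textbf{Comparison with the original statement.}
Inequality \eqref{eq:main} is the conclusion of \cite[Theorem~3.1]{fedmsa}. That
theorem is false if read literally (Appendix~\ref{app:examples}). Where its
statement and its proof disagree, we have followed the proof.
\begin{enumerate}[leftmargin=7mm,itemsep=1pt]
\item \emph{Sign and normalization.} A5 is printed with ``$\le$'' and used with
``$\ge$'' in \cite[Lemma~B.1]{fedmsa}. The global mappings are printed as sums and
used as averages. The letter $\sigma$ bounds the outer as well as the inner noise.
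\item \emph{Potential.} The function $f$ is missing from the printed hypotheses. The
original proof introduces it in its first line and treats the gap $\Delta$ as a
constant. The corresponding hypothesis is explicit in \cite{shen,huang}.
\item \emph{Lipschitz conditions.} These are printed for the first argument of each
mapping, and A4 is printed with a first moment. The proof uses both arguments and
second moments \cite[Lemmas~B.1, B.4 and~B.5]{fedmsa}.
\item \emph{Parameters.} The printed theorem has $\rho=\Theta(1/R)$ and gives no batch
sizes. Its proof, with local batch size one, uses choice (a) and step sizes of
order $1/H$, up to problem constants. Choice (b) gives the rate for the printed
momentum. Some increase of $B$ is necessary for that momentum
(Proposition~\ref{prop:noise}).
\item \emph{Dependence on $N$.} As in \cite{fedmsa}, the constant is polynomial in $N$
once the problem constants are given. These must include a product across levels
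(Proposition~\ref{prop:depth}), which for us is $\Gamma$. Such products are implicit
in \cite[Lemma~B.2]{fedmsa}: for small steps, its coefficients are negative only if
$\lambda_n\beta_n/(\lambda_{n-1}\beta_{n-1})$ is at least of order
$(\ell_nL_{n-1}/\lambda_{n-1})^2$.
\end{enumerate}

\section{Related Work}
The ingredients of the proof come from three lines of work.

\smallskip\noindent\textbf{Multi-Sequence Stochastic Approximation.}
The algorithm, the rate and choice (a) are those of \cite{fedmsa}, whose Lyapunov
function comes from Shen and Chen \cite{shen}. Huang, Wu, Ma and Ling \cite{huang}
removed smoothness of the fixed points for MSA without local steps or variance
reduction. Zeng and Doan \cite{zeng} use running estimates of the operators to
separate sampling noise from the iterates. An induction over levels on
time-averaged increments, like the one in Lemma~\ref{lem:dyn}, appears for
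compositional problems in \cite{jiang}.

\smallskip\noindent\textbf{Federated Variance Reduction.}
Recursion \eqref{eq:server} is STORM \cite{storm}, and \eqref{eq:local} is SARAH or
SPIDER \cite{sarah,spider}. Murata and Suzuki \cite{murata} and Patel et al.\
\cite{patel} analyzed such estimators for single-level federated problems under
second-order heterogeneity. Lemma~\ref{lem:est} is the standard variance
calculation of this literature. We apply it to the stacked mapping and leave the
result in terms of step lengths.

\smallskip\noindent\textbf{Small-Gain Arguments.}
Bounding each signal of a feedback loop by the next is the small-gain method
\cite{zames}, used for distributed optimization in \cite{nedic}. The closest
precedent is the actor--critic analysis of Olshevsky and Gharesifard \cite{og},
which combines bounds on time-averaged errors through a nonlinear small-gain lemma;
see also \cite{chenzhao}. Our contribution is a decomposition of FedMSA for which
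both bounds are linear and short.

\section{Conclusions and Discussion}
The rate of FedMSA follows from two separate facts. The federated estimator has an
error proportional to the movement of the iterates, apart from a noise floor $\nu$.
The nested iteration tolerates arbitrary errors in its directions. The second fact
makes no reference to the estimator, so any estimator satisfying
Lemma~\ref{lem:est}, with its own $H\ge1$ and $\nu$, also satisfies
\eqref{eq:general}. We have not optimized the constants. We have also not revisited
the verification of the assumptions for the bilevel and compositional examples of
\cite{fedmsa}.

\appendix
\section{Proof of the Convergence Theorem}\label{app:proof}
Define the estimation errors and the residuals by
\[
e_t=g_t-F(u_t),\qquad y_t^0=\nabla f(x_t),\qquad
y_t^n=z_t^n-z^{n,*}(z_t^{n-1})\quad(n\in[N]).
\]
For a random sequence $a=(a_t)$, let
\[
\rms a=\Big(\frac1T\sum_{t=0}^{T-1}\E\|a_t\|^2\Big)^{1/2}.
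\]
This is an $L^2$ norm, so it obeys the triangle inequality, and $\Err=\rms y^2$. By A4,
Assumption~\ref{as:var} and induction on $t$, all $u_t$ and $g_t$ are square
integrable. Hence every norm below is finite.

\subsection{Auxiliary Lemmas}
The first lemma uses only A4 and Assumptions~\ref{as:var} and~\ref{as:het}.

\begin{lemma}\label{lem:est}
If $\alpha\le\beta$, then $\rms e\lesssim\nu+\beta H\rms g$.
\end{lemma}

\begin{proof}
It suffices to bound each block of $e$. Fix a block and omit its index from $e$, $F$
and $G$. The centered oracle $W_m=G_m-F_m$ has second moment at most $\sigma^2$. It
also satisfies A4, because centering does not increase a second moment. Put
$J_r=\sum_{t_r\le t<t_{r+1}}\E\|u_{t+1}-u_t\|^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:drift}
\E\|u_t-u_{t_r}\|^2\le KJ_r\qquad(t_r\le t\le t_{r+1}).
\end{equation}

\emph{Start of a round.} By \eqref{eq:server}, $e_{t_{r+1}}-(1-\rho)e_{t_r}$ is the
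average of $MB$ vectors of the form
\[
\rho W_m(u_{t_{r+1}};\xi)+(1-\rho)\big[W_m(u_{t_{r+1}};\xi)-W_m(u_{t_r};\xi)\big].
\]
Given the past, they are independent and centered. With \eqref{eq:drift}, this shows
that $V_r=\E\|e_{t_r}\|^2$ satisfies
\[
V_{r+1}\le(1-\rho)V_r+\frac{2\rho^2\sigma^2+2L^2KJ_r}{MB}.
\]
Sum over $r$, use $V_0\le\sigma^2/(MB_0)$, and divide by $\rho$:
\[
\sum_{r<R}V_r\le2R\nu^2+\frac{2L^2K}{\rho MB}\sum_{r<R}J_r .
\]

\emph{Inside a round.} For $t_r\le t<t_{r+1}$ and $m=m_r$, summing \eqref{eq:local} gives
\[
e_t=e_{t_r}+\big[(F_m-F)(u_t)-(F_m-F)(u_{t_r})\big]
+\sum_{s=t_r+1}^t\big[W_m(u_s;\xi_s)-W_m(u_{s-1};\xi_s)\big].
\]
The middle term has second moment at most $\tau^2KJ_r$, by \eqref{eq:drift}. The last
is a sum of martingale differences, with second moment at most $L^2J_r$. Each round
has at most $K$ steps, so
\[
\sum_{t<T}\E\|e_t\|^2\le3K\sum_{r<R}\big(V_r+\tau^2KJ_r+L^2J_r\big)
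\le6KR\nu^2+6L^2H^2\sum_{r<R}J_r .
\]
Finally, $KR\le2T$, and $\sum_rJ_r\le\beta^2T\rms g^2$ by \eqref{eq:step}.
\end{proof}

The second lemma holds for the iteration \eqref{eq:step} with arbitrary
square-integrable directions.

\begin{lemma}\label{lem:dyn}
If $\alpha\le\beta\le\lambda/(NL^2)$, then
\[
\rms y+\rms g\lesssim w:=\sqrt{\frac\Delta{\alpha T}}+\rms e+\frac\alpha\beta\rms g .
\]
\end{lemma}

\begin{proof}
We use the following telescoping bound twice. If $\theta>0$, $\Phi_t\ge0$ and
$\Phi_0\le\Delta$, then
\begin{equation}\label{eq:tel}
\Phi_{t+1}\le\Phi_t-\theta\|a_t\|^2+\theta\|b_t\|^2\ \text{ for all }t<T
\quad\Longrightarrow\quad
\rms a\le\sqrt{\frac\Delta{\theta T}}+\rms b .
\end{equation}

\emph{Inner sequences.} Let $n\in[N]$. By A1 and A3, $\|F^n(u_t)\|\le L_n\|y_t^n\|$.
The same bound holds at every point, so A5 forces $\lambda_n\le L_n$. Put
$\mu_n=\lambda_nN/(N+1)$. The condition on $\beta$ gives $\beta\mu_n\le1$ and
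$\beta L_n^2\le2(\lambda_n-\mu_n)$. By A5, an exact step therefore contracts:
\[
\|y_t^n-\beta F^n(u_t)\|^2\le(1-2\beta\lambda_n+\beta^2L_n^2)\|y_t^n\|^2
\le(1-\beta\mu_n)^2\|y_t^n\|^2 .
\]
For $0\le j\le N$, let $v_t^j=\|z_{t+1}^j-z_t^j\|/\beta$ be the speed of level $j$. The
actual step differs from the exact one by $\beta e_t^n$, and the root moves by at most
$\ell_n\beta v_t^{n-1}$. Thus
\[
\|y_{t+1}^n\|\le(1-\beta\mu_n)\|y_t^n\|
+\beta\mu_n\,\frac{\|e_t\|+\ell_nv_t^{n-1}}{\mu_n}.
\]
The right side is a convex combination, so the inequality persists when the left side
and the two averaged quantities are squared. Apply \eqref{eq:tel} with
$\Phi_t=\|y_t^n\|^2$ and $\theta=\beta\mu_n$. Since $\mu_n\ge\lambda/2$, $\lambda\le1$ and
$\beta\ge\alpha$, we get
\begin{equation}\label{eq:track}
\rms{y^n}\le\frac2\lambda\,w+\frac{\ell_n}{\mu_n}\rms{v^{n-1}},
\end{equation}
and consequently
\[
\rms{v^n}=\rms{g^n}\le L_n\rms{y^n}+\rms e
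\le\frac{3L}\lambda\,w+\frac{\ell_nL_n}{\mu_n}\rms{v^{n-1}} .
\]
This recursion in $n$ starts from $\rms{v^0}=(\alpha/\beta)\rms{g^0}\le w$. Any product
of consecutive factors $\ell_nL_n/\mu_n$ is at most $(1+1/N)^N\Gamma\le3\Gamma$. Hence
$\rms{v^n}\le9(N+1)\Gamma Lw/\lambda$ for all $n$. With \eqref{eq:track}, this proves
$\rms{y^n}+\rms{g^n}\lesssim w$ for $n\in[N]$.

\emph{Outer sequence.} Let $\bar z_t^n$ be the exact roots determined by $x_t$, as in A3.
Then $\bar z_t^0=z_t^0$ and
\[
\|z_t^n-\bar z_t^n\|\le\|y_t^n\|+\ell_n\|z_t^{n-1}-\bar z_t^{n-1}\| .
\]
Since $\ell_n\le\ell_nL_n/\lambda_n$, it follows that
$\|z_t^n-\bar z_t^n\|\le\Gamma\sum_{j=1}^N\|y_t^j\|$. By A3,
\[
\rms{g^0-y^0}\le\rms e+LN\Gamma\sum_{j=1}^N\rms{y^j}\lesssim w .
\]
As $\nabla f$ is $L$-Lipschitz and $\alpha L\le1$,
\[
f(x_{t+1})\le f(x_t)-\alpha\langle y_t^0,g_t^0\rangle+\frac\alpha2\|g_t^0\|^2
=f(x_t)-\frac\alpha2\|y_t^0\|^2+\frac\alpha2\|g_t^0-y_t^0\|^2 .
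\]
Now \eqref{eq:tel}, with $\Phi_t=f(x_t)-\inf f$ and $\theta=\alpha/2$, gives
$\rms{y^0}\lesssim w$. The triangle inequality gives $\rms{g^0}\lesssim w$. Summing over
the blocks completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}
\begin{proof}
Substitute Lemma~\ref{lem:est} into Lemma~\ref{lem:dyn}. For some $C_0\lesssim1$ and all
$\alpha\le\beta\le\lambda/(NL^2)$,
\[
\rms y+\rms g\le C_0\Big(\sqrt{\frac\Delta{\alpha T}}+\nu\Big)
+C_0\Big(\beta H+\frac\alpha\beta\Big)\rms g .
\]
Take $C=2C_0+NL^2/\lambda$. Since $H\ge1$, the step sizes of the theorem lie in this
range. They make the last term at most $\rms g$, which cancels. Squaring and using
$T\ge KR/2$ proves \eqref{eq:general}.

It remains to insert the parameters. For $\alpha=1/(C^2H)$ and $B_0=BR$, the bound reads
\[
\Err\lesssim\Delta\Big(\frac\tau R+\frac1{\sqrt KR}+\frac1{R\sqrt{\rho MB}}\Big)
+\frac{\sigma^2}{MB}\Big(\rho+\frac1{\rho R^2}\Big).
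\]
In case (b), $\rho MB=\Omega(K)$ and the last term is $O(\sigma^2/(MKR))$, which gives
\eqref{eq:main}. In case (a) with $\sigma=0$, we have $\rho=1$ and \eqref{eq:main} is
immediate. In case (a) with $\sigma>0$, the definition of $\rho_*$ gives
\[
\frac1{R\sqrt{\rho_*MK}}=\frac{\rho_*\sigma^2}{MK}=\Big(\frac\sigma{MKR}\Big)^{2/3}.
\]
Then \eqref{eq:main} follows from $\rho^{-1/2}\le1+\rho_*^{-1/2}$ and
$\rho+1/(\rho R^2)\le\rho_*+2/R$.
\end{proof}

\section{Counterexamples to the Literal Statement}\label{app:examples}
Throughout this appendix $M=K=B=1$, so $\tau=0$ and $T=R$. For $\sigma\le1$, the rate
\eqref{eq:rate} is then $O(R^{-2/3})$.

Three noiseless examples with $N=1$ are immediate. With the printed sign in A5,
$S^1=-z^1$ is allowed, and $|z_t^1|$ never decreases. Without a potential, $P(x)$ may be
the rotation of $x\in\mathbb R^2$ by a right angle, and $\|P(x_t)\|$ never decreases. With
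Lipschitz continuity in the first argument only, $S^1=\Lambda z^1$ is allowed for
arbitrarily large $\Lambda$, and the iteration diverges once $\beta\Lambda>2$.

The next proposition concerns the momentum and the moment in A4.

\begin{proposition}\label{prop:noise}
Fix $A>0$ and let $R$ be sufficiently large. In each of the following cases, for all
$\alpha$, $\beta$ and $B_0$, there is an instance with $N=\sigma=\lambda=\Gamma=1$, $L=3$
and $\Delta=2$ on which $\Err=\Omega(R^{-1/2})$:
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=1pt]
\item $\rho\le A/R$, and the instance satisfies Assumptions~\ref{as:maps}--\ref{as:het};
\item $\rho$ is arbitrary, and the instance satisfies these assumptions with A4 weakened
to $\E\|G_m^n(u;\xi)-G_m^n(u';\xi)\|\le L\|u-u'\|$.
\end{enumerate}
The implied constant depends only on $A$.
\end{proposition}

\begin{proof}
Take $S^1=z^1$ without noise and $z_0^1=0$, so the inner variable stays at its root. Let
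$\mu=R^{-1/2}$, $x=(a,b,c,d)$, and
\[
f(x)=\tfrac12(a^2+b^2+\mu c^2)+d^2,\qquad x_0=(1,0,\mu^{-1/2},1).
\]
The outer oracle is $\nabla f(x)+(0,\xi\varphi(a,c),0,0)$, where $\E\xi=0$, $\E\xi^2=1$
and $|\varphi|\le1$. The coordinates $a,c,d$ follow exact gradient descent. If
$\alpha>1$, then $|d_t|\ge1$. If $\alpha\le\mu$, then
$(\mu c_t)^2\ge\mu(1-1/R)^{2R}\ge\mu/16$. In these two ranges $\varphi=0$ suffices.

Suppose $\mu<\alpha\le1$. The estimation error $\eta_s$ in the second coordinate satisfies
\[
\eta_s=(1-\rho)\eta_{s-1}+\omega_s\xi_s,\qquad b_{s+1}=(1-\alpha)b_s-\alpha\eta_s,
\]
where $\omega_s=\varphi(a_s,c_s)-(1-\rho)\varphi(a_{s-1},c_{s-1})$ is deterministic. By
independence of the samples,
\[
\E b_t^2\ge\alpha^2\sum_{s=1}^{t-1}(\omega_s\kappa_{t-s})^2,\qquad
\kappa_k=\sum_{j=0}^{k-1}(1-\alpha)^{k-1-j}(1-\rho)^j .
\]
Let $R/2\le t<R$.

For (i), let $\xi$ be a random sign and let $\varphi$ be $a$ clipped to $[-1,1]$. Then A4
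holds and $\omega_s=(\rho-\alpha)(1-\alpha)^{s-1}$. For $s\le R/4$ and large $R$,
\[
|\omega_s\kappa_{t-s}|=(1-\alpha)^{s-1}\big|(1-\rho)^{t-s}-(1-\alpha)^{t-s}\big|
\ge\tfrac12\exp(-A)(1-\alpha)^{s-1},
\]
because $(1-\rho)^{t-s}\ge(1-A/R)^R$ and $(1-\alpha)^{t-s}\le\exp(-\sqrt R/4)$.

For (ii), note that $c_0,\dots,c_R$ are distinct. Choose a piecewise linear function
$\varphi$ of $c$ with $|\varphi|\le1$ and $\varphi(c_s)=(-1)^s$, and let $\Lambda\ge1$ be a
Lipschitz constant for it. Let $\xi$ equal each of $\pm\Lambda$ with probability
$1/(2\Lambda^2)$, and $0$ otherwise. Then $\E|\xi|=1/\Lambda$, so the weakened A4 holds.
Moreover $|\omega_s|=2-\rho\ge1$, so $|\omega_s\kappa_{t-s}|\ge(1-\alpha)^{t-s-1}$.

In both cases $\E b_t^2$ is at least a constant times
\[
\alpha^2\sum_{i=0}^{\lfloor R/4\rfloor-1}(1-\alpha)^{2i}\ge\frac\alpha4>\frac\mu4 .
\]
This holds for at least one third of the times $t<R$, which proves the claim.
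\end{proof}

Finally, the constant cannot be polynomial in $N$ and the constants of the individual
levels alone.

\begin{proposition}\label{prop:depth}
For every $N$ there is a noiseless instance satisfying
Assumptions~\ref{as:maps}--\ref{as:het}, with $L=3$, $\lambda=1$, $\Delta=4$ and
$\Gamma=2^N$, on which $\Err\le1/4$ requires $R\ge2^N$. This holds for all inner step
sizes in $(0,1]$, equal or not.
\end{proposition}

\begin{proof}
Take scalar variables, $P=0$, $S^n=z^n-2z^{n-1}$, $x_0=1$ and $Z_0=0$. Then $x_t=1$ and
$g_t^n=y_t^n$. If $\Err\le1/4$, some $t<R$ has $\|y_t\|\le1/2$. At that time
\[
z_t^N=2^N+\sum_{n=1}^N2^{N-n}y_t^n\ge2^{N-1}.
\]
On the other hand, $z_t^N\le\sum_{s<R}|y_s^N|\le R\sqrt\Err\le R/2$.
\end{proof}

\end{document}
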